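# Limits of over-relaxation and strong convergence of gradient penalty schemes for constrained convex optimization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rapid gradient penalty algorithm (**RGPA**) of Artsawang and Ungchittrakool over-relaxes Peypouquet's diagonal gradient scheme (**DGS**), and both converge weakly. We study how far a choice of parameters can improve this to convergence in norm. The data are smooth and convex, the parameters satisfy a weakened form of the hypotheses of (**RGPA**) that retains the Attouch–Czarnecki condition, and orbits may start at any point and any index. We prove that, on every problem, the worst limiting distance from the iterates of (**RGPA**) to their weak limit is at least that of (**DGS**). Moreover, strong convergence of all orbits depends on the parameters only through the order of magnitude of the penalties. This last dependence can be very irregular. For every nonempty countable set $Q\subset(\frac12,1]$, we construct a problem on which penalties of order $n^q$, with $q\in(\frac12,1]$, make all orbits converge strongly exactly when $q\notin Q$.

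*Keywords:* gradient penalty algorithm, over-relaxation, strong convergence, asymptotic equivalence, Fenchel conjugate

*Mathematics Subject Classification.* 65K05, 65K10, 90C25.

## 1. Introduction

Let $f$ and $g$ be differentiable convex functions on a real Hilbert space $\mathcal H$, whose gradients have Lipschitz constants $L_f,L_g>0$. Suppose that $\min g=0$, write $C:=\arg\min g$, and assume that the problem

$$\min_{x\in C}f(x)\tag{1.1}$$

has a nonempty solution set $\mathcal S$.

In 2010, Attouch and Czarnecki [3] approached (1.1) through the gradient flow of $f+\beta(t)g$, under a summability condition on the conjugate of $g$. In 2012, Peypouquet [15] proved weak convergence of its explicit discretization (**DGS**). In 2021, Artsawang and Ungchittrakool [2] added an extrapolation:

$$(\mathbf{RGPA})\quad\begin{cases}y_n=x_n-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n),\\ x_{n+1}=y_n+\alpha_n(y_n-x_n).\end{cases}$$

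The case $\alpha_n\equiv0$ is (**DGS**). They proved weak convergence for $\{\alpha_n\}\in\ell^2\setminus\ell^1$. Their experiments compare the two schemes for penalties of order $n^q$, varying both the exponent and the leading constant. More recent work includes the rates and weak convergence theorems of Boţ et al. [6] and the inertial scheme of Qu et al. [16].

Weak convergence of gradient dynamics need not be strong. This was shown in 1978 by Baillon [4] for subgradient flows, in 1991 by Güler [11] for the proximal point algorithm, and in 2004 by Hundal [12] for alternating projections. These examples leave open whether, on a given problem, other parameters could restore strong convergence. The closest earlier work that we know is the theory of asymptotic equivalence; see Passty [14], Alvarez and Peypouquet [1], and Contreras and Peypouquet [10]. Its usual criteria concern summable perturbations or discretizations of a fixed operator. Here the operator varies with $n$. Also, an orbit that does not converge in norm has infinite length, so changing its steps by a fixed percentage is not a summable perturbation.

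We use the following notation. The conjugate of a convex function $h$ is $h^*(v)=\sup_x\{\langle v,x\rangle-h(x)\}$. The Fenchel–Young gap

$$G_h(x,v):=h(x)+h^*(v)-\langle x,v\rangle$$

is nonnegative and vanishes when $v=\nabla h(x)$. The support function, normal cone and projection of $C$ are $\sigma_C$, $N_C$ and $P_C$. For positive sequences, $s_n\asymp t_n$ means that $s_n/t_n$ is bounded above and away from zero.

An *orbit* of the parameters $\pi=\{(\alpha_n,\lambda_n,\beta_n)\}$ is a sequence $x=\{x_n\}_{n\ge m}$ generated by (**RGPA**) from any index $m$ and any point $x_m$. For the admissible parameters of Section 2, every orbit has a weak limit $x_\infty\in\mathcal S$, and we may define

$$\rho(x):=\lim_{n\to\infty}\|x_n-x_\infty\|,\qquad \mathcal E(\pi):=\sup\{\rho(x):x\text{ is an orbit of }\pi\}\in[0,+\infty].$$

We call $\rho(x)$ the *limiting error*. Thus $\mathcal E(\pi)=0$ means that all orbits converge strongly. For admissible parameters, we prove the following.

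1. On every problem, $\mathcal E(\mathbf{RGPA})\ge\mathcal E(\mathbf{DGS})$ when both use the same $\lambda_n$ and $\beta_n$. Whether $\mathcal E(\pi)=0$ depends only on the class of $\{\beta_n\}$ under $\asymp$ (Corollary 3.6).
2. If $g$ has quadratic growth and $C\ne\mathcal H$, then $\mathcal E(\pi)$ does not depend on $\pi$ at all (Theorem 3.7).
3. In general, the exponents $q\in(\frac12,1]$ at which strong convergence fails can form any prescribed nonempty countable set (Corollary 4.5). Among the regular penalty sequences defined in Section 4, $\asymp$ is exactly the relation that preserves strong convergence on all problems (Corollary 4.6).

## 2. The Hypotheses

We call $\pi$ *admissible* for (1.1) if $\lambda_n,\beta_n>0$ and the following conditions hold.

**Assumption B**

(I) $\alpha_n\in[0,1]$ and $\limsup_n(1+\alpha_n)\lambda_n(L_f+\beta_nL_g)<2$;

(II) $\sup_n(\beta_{n+1}-\beta_n)<+\infty$;

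(III) $\sum_n\lambda_n=+\infty$ and $\liminf_n\lambda_n\beta_n>0$;

(IV) $\sum_n\lambda_n\beta_n\left[g^*(p/\beta_n)-\sigma_C(p/\beta_n)\right]<+\infty$ for all $p$ in the range of $N_C$.

Put $a_n:=(1+\alpha_n)\lambda_n$, $b_n:=a_n\beta_n$ and $\Phi_n:=a_nf+b_ng$. Then

$$x_{n+1}=x_n-\nabla\Phi_n(x_n),\qquad a_n\asymp1/\beta_n,\qquad b_n\asymp1.\tag{2.1}$$

There is also $\ell\in(0,2)$ such that $\nabla\Phi_n$ is $\ell$-Lipschitz for all large $n$.

**Remark 2.1.** Assumption A of [2] implies Assumption B. Indeed, it contains (III) and (IV), and it gives $\lambda_n(L_f+\beta_nL_g)<1$, $\alpha_n\to0$ and $\beta_{n+1}-\beta_n\le K/L_g$. Assumption B also permits constant extrapolation, and it remains valid when every $\alpha_n$ is replaced by zero.

**Remark 2.2.** The parameters proposed in [2, Remark 2.2] are

$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac{3\gamma[L_f+2(K+\delta)]}{1-3\gamma L_g}+\gamma Kn^q,\qquad\lambda_n=\frac\gamma{\beta_n},\tag{2.2}$$

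with $K,\delta>0$, $0<\gamma<1/(3L_g)$ and $0<q<1$. As verified there, they satisfy Assumption A whenever $f$ is bounded below and (IV) holds. They also satisfy $\lambda_n(L_f+\beta_nL_g)<1/3$. Each $\nabla\Phi_n$ is therefore a strict contraction, and $I-\nabla\Phi_n$ is onto by Banach's fixed point theorem. So for (2.2), every orbit is a tail of one that starts at $n=1$.

## 3. Comparison analysis of the schemes

Assumption B is invariant under translations of $\mathcal H$ and under adding a constant to $f$. In this section we take an arbitrary point of $\mathcal S$ as the origin and assume $f(0)=0$. Then $\Phi_n(0)=0$ and $\Phi_n^*\ge0$.

A bounded sequence $\{u_n\}$ has *finite action* for $\pi$ if

$$\sum_n[\Phi_n(u_n)]_+<+\infty\qquad\text{and}\qquad\sum_n\Phi_n^*(u_n-u_{n+1})<+\infty,$$

where finitely many terms may be omitted. Measuring a path in this way comes from the variational principle of Brezis and Ekeland [8] and Nayroles [13]; see [17] for discrete versions. Four lemmas prepare the comparison.

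**Lemma 3.1.** *Let $\pi$ be admissible, $0\le\tilde a_n=O(1/\beta_n)$ and $\tilde b_n\asymp1$. There is a summable sequence $\varepsilon_n\ge0$ such that $\tilde a_nf+\tilde b_ng\ge-\varepsilon_n$ on $\mathcal H$.*

*Proof.* Optimality gives $p:=-\nabla f(0)\in N_C(0)$, so $\sigma_C(p)=0$ and $f\ge-\langle p,\cdot\rangle$. The function $t\mapsto g^*(tp)$ is convex, nonnegative and zero at $0$, hence nondecreasing on $[0,+\infty)$. Choose $M$ with $\tilde a_n/\tilde b_n\le M/\beta_n$. Then

$$\tilde a_nf+\tilde b_ng\ge-\tilde b_n\,g^*(\tilde a_np/\tilde b_n)\ge-\tilde b_n\,g^*(Mp/\beta_n).$$

Now apply (IV) to $Mp$. □

**Lemma 3.2.** *Let $\Phi$ be convex with $\ell$-Lipschitz gradient, where $0<\ell<2$, and put $c_\ell:=2+4/(2-\ell)$. For all $y,u,v\in\mathcal H$ and $w=\nabla\Phi(y)$,*

$$\|(y-w)-(u-v)\|^2+\frac{2-\ell}{2\ell}\|w-v\|^2\le\|y-u\|^2+c_\ell\,G_\Phi(u,v).$$

*Proof.* For any $x,\zeta\in\mathcal H$, test the supremum defining $\Phi^*(\zeta)$ at $x+(\zeta-\nabla\Phi(x))/\ell$. The descent lemma gives

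$$G_\Phi(x,\zeta)\ge\frac1{2\ell}\|\zeta-\nabla\Phi(x)\|^2.\tag{3.1}$$

We may assume that $G:=G_\Phi(u,v)$ is finite. Put $s=\|w-v\|$ and $t=\|v-\nabla\Phi(u)\|$, so that $t^2\le2\ell G$. Since $G_\Phi(y,w)=0$, (3.1) yields

$$\langle y-u,w-v\rangle=G_\Phi(y,v)+G_\Phi(u,w)-G\ge\frac{s^2+(s-t)^2}{2\ell}-G\ge\frac{s^2-st}{\ell}-G.$$

Consequently,

$$\begin{aligned}\|(y-w)-(u-v)\|^2-\|y-u\|^2&\le-\frac{2-\ell}{\ell}s^2+\frac2\ell st+2G\\&\le-\frac{2-\ell}{2\ell}s^2+\frac{2t^2}{\ell(2-\ell)}+2G.\end{aligned}$$

The bound on $t^2$ finishes the proof. □

The weak convergence part of the next lemma follows the argument of [2, 15]. We include it because our hypotheses are weaker than those of [2].

**Lemma 3.3.** *Every orbit of an admissible $\pi$ has finite action and converges weakly to a point of $\mathcal S$. Moreover, $\sum_n\|x_{n+1}-x_n\|^2$ and $\sum_ng(x_n)$ are finite, and $\lim_n\|x_n-z\|$ exists for every $z\in\mathcal S$.*

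*Proof.* By Lemma 3.1, $\Phi_n\ge\frac12b_ng-\varepsilon_n$ for a summable sequence $\varepsilon_n\geq 0$. In particular, $\Phi_n^*(0)\le\varepsilon_n$. Lemma 3.2 with $u=v=0$ gives, for large $n$,

$$\|x_{n+1}\|^2+\frac{2-\ell}{2\ell}\|x_{n+1}-x_n\|^2\le\|x_n\|^2+c_\ell\varepsilon_n.\tag{3.2}$$

Hence $\|x_n\|$ converges and the steps are square summable. By (2.1),

$$\Phi_n(x_n)+\Phi_n^*(x_n-x_{n+1})=\tfrac12\left(\|x_n\|^2-\|x_{n+1}\|^2+\|x_n-x_{n+1}\|^2\right).$$

The right side has bounded partial sums. The lower bounds on $\Phi_n$ and $\Phi_n^*$ then show that $\sum|\Phi_n(x_n)|$, $\sum\Phi_n^*(x_n-x_{n+1})$ and $\sum g(x_n)$ are finite.

Let $\Omega_n=f+\beta_ng=\Phi_n/a_n$. For large $n$, the descent lemma gives

$$\Omega_{n+1}(x_{n+1})\le\Omega_n(x_n)+(\beta_{n+1}-\beta_n)g(x_{n+1}).$$

The sequence $\Omega_n(x_n)$ is bounded below, so it converges by (II). Its limit is zero, because $\sum a_n|\Omega_n(x_n)|<+\infty$ and $\sum a_n=+\infty$. Thus $\limsup f(x_n)\le0$ and $g(x_n)\to0$, and all weak cluster points lie in $\mathcal S$. Since the origin was an arbitrary point of $\mathcal S$, Opial's lemma [5] applies. □

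**Lemma 3.4.** *Let $\{u_n\}$ have finite action for an admissible $\pi$. For every $\varepsilon>0$, some orbit $\{x_n\}_{n\ge m}$ of $\pi$ satisfies $\sup_{n\ge m}\|x_n-u_n\|\le\varepsilon$.*

*Proof.* Put $G_n=G_{\Phi_n}(u_n,u_n-u_{n+1})$. Then

$$0\le G_n\le[\Phi_n(u_n)]_++\Phi_n^*(u_n-u_{n+1})+\tfrac12\left(\|u_{n+1}\|^2-\|u_n\|^2\right).$$

Since $\{u_n\}$ is bounded, $\sum_{n\ge m}G_n\to0$ as $m\to\infty$. For large $m$, Lemma 3.2 shows that the orbit with $x_m=u_m$ satisfies $\|x_n-u_n\|^2\le c_\ell\sum_{i\ge m}G_i$ for all $n\ge m$. □

We will also use a simple observation. If two weakly convergent sequences are eventually within $\varepsilon$ of each other, then so are their weak limits, and their limiting errors differ by at most $2\varepsilon$.

**Theorem 3.5.** *Let $\pi$ and $\pi'$ be admissible for the same problem, with $\beta_n\asymp\beta_n'$. Put*

$$c:=\min\left\{1,\ \liminf_n\frac{a_n'}{a_n},\ \liminf_n\frac{b_n'}{b_n}\right\}>0.$$

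*For every orbit $x$ of $\pi$ and every $\varepsilon>0$, there is an orbit $x'$ of $\pi'$ such that*

$$\|x_n'-x_\infty-c(x_n-x_\infty)\|\le\varepsilon\quad\text{for all large }n.$$

*In particular, $\mathcal E(\pi')\ge c\,\mathcal E(\pi)$.*

*Proof.* Take $x_\infty$ as the origin. By (2.1), $a_n'\asymp a_n$ and $b_n'\asymp b_n$. Fix $t\in(0,c)$ and a number $M$ greater than the suprema of both ratios. For large $n$, the coefficients of $f$ and $g$ in $\Phi_n'-t\Phi_n$ and in $M\Phi_n-\Phi_n'$ satisfy the hypotheses of Lemma 3.1. Hence

$$t\Phi_n-\varepsilon_n\le\Phi_n'\le M\Phi_n+\varepsilon_n$$

for a summable sequence $\varepsilon_n\geq0$. The upper bound and convexity give

$$\Phi_n'(tx_n)\le t\Phi_n'(x_n)\le M[\Phi_n(x_n)]_++\varepsilon_n.$$

Conjugating the lower bound gives

$$(\Phi_n')^*(tx_n-tx_{n+1})\le t\,\Phi_n^*(x_n-x_{n+1})+\varepsilon_n.$$

By Lemma 3.3, the sequence $\{tx_n\}$ therefore has finite action for $\pi'$. Choose $t$ so that $(c-t)\sup_n\|x_n\|\le\varepsilon/2$, and apply Lemma 3.4 with $\varepsilon/2$. The resulting orbit has the stated property, and so $\rho(x')\ge c\rho(x)-2\varepsilon$. □

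**Corollary 3.6.** *Let $\pi$ be admissible, and let $\pi_0=\{(0,\lambda_n,\beta_n)\}$ be the corresponding* (**DGS**). *Then*

$$\mathcal E(\pi_0)\le\mathcal E(\pi)\le\left(1+\limsup_n\alpha_n\right)\mathcal E(\pi_0).$$

*If $\pi'$ is also admissible and $\beta_n'\asymp\beta_n$, then $\mathcal E(\pi')=0$ if and only if $\mathcal E(\pi)=0$.*

*Proof.* In passing from $\pi_0$ to $\pi$, both ratios in Theorem 3.5 equal $1+\alpha_n$. Both assertions follow by applying that theorem in each direction. □

For $\{\alpha_n\}\in\ell^2$, the equality $\mathcal E(\pi)=\mathcal E(\pi_0)$ also follows from the classical perturbation argument, because $\sum\alpha_n\|y_n-x_n\|$ is finite by the Cauchy–Schwarz inequality. Theorem 3.5 shows that leaving $\ell^2$ gains nothing. It also shows that $\gamma$, $K$ and $\delta$ in (2.2) cannot affect whether all orbits converge strongly.

Under the growth condition used in [2, Remark 2.2], the exponent has no effect either. Consider the projected gradient flow

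$$\dot u+\nabla f(u)+\nu=0,\qquad\nu(t)\in N_C(u(t)),\qquad u(0)\in C.\tag{3.3}$$

It has a unique Lipschitz solution, with $\|\dot u\|\le\|\nabla f(u(0))\|$ almost everywhere, whose distance to each point of $\mathcal S$ is nonincreasing [7, Theorem 3.1]. The solution converges weakly to a point of $\mathcal S$ [9]. Let $\mathcal E_{\rm flow}$ be the supremum of the limiting errors of these solutions. The next proof is a discretization estimate in the tradition of [10, 14].

**Theorem 3.7.** *Suppose that $C\ne\mathcal H$ and $g\ge\frac\eta2\operatorname{dist}^2(\cdot,C)$ for some $\eta>0$. Then $\mathcal E(\pi)=\mathcal E_{\rm flow}$ for every admissible $\pi$.*

*Proof.* Since $g\le\frac{L_g}2\operatorname{dist}^2(\cdot,C)$, we have $g^*-\sigma_C\ge\|\cdot\|^2/(2L_g)$. Applying (IV) to a nonzero normal vector gives $\sum a_n^2<+\infty$.

Let an orbit start at a large index $m$, with $x_m$ in a fixed bounded set. Let $u$ solve (3.3) with $u(0)=P_Cx_m$. Put

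$$u_n=u(a_m+\dots+a_{n-1}),\qquad d_n=\operatorname{dist}(x_n,C).$$

By (3.2) and the facts above, $x_n$, $u$, $\dot u$ and $\nu$ are bounded uniformly in $m$. The implied constants below are thus independent of $m$ and $n$.

Cocoercivity of $\nabla g$ and $b_nL_g\le\ell$ give

$$\|x_n-b_n\nabla g(x_n)-P_Cx_n\|^2\le d_n^2-b_n(2-\ell)g(x_n).$$

Hence $d_{n+1}\le\vartheta d_n+O(a_n)$ for some $\vartheta<1$. It follows that $\sum_{n\ge m}d_n^2=O(d_m^2+\sum_{n\ge m}a_n^2)$. Also, $\|x_{n+1}-x_n\|=O(a_n+d_n)$ and $\|u_{n+1}-u_n\|=O(a_n)$.

As $g(u_n)=0$, convexity gives

$$\langle x_n-u_n,x_{n+1}-x_n\rangle\le a_n(f(u_n)-f(x_n)).$$

On the other hand, $\langle x_n-u,-\dot u\rangle\le f(x_n)-f(u)+\|\nu\|d_n$ almost everywhere. Integrating over one step, on which $\|u-u_n\|=O(a_n)$, gives

$$-\langle x_n-u_n,u_{n+1}-u_n\rangle\le a_n(f(x_n)-f(u_n))+O(a_nd_n+a_n^2).$$

Therefore $\|x_{n+1}-u_{n+1}\|^2\le\|x_n-u_n\|^2+O(a_n^2+d_n^2)$, and

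$$\sup_{n\ge m}\|x_n-u_n\|^2=O\Big(d_m^2+\sum_{n\ge m}a_n^2\Big).$$

Along a given orbit, $d_m\to0$ by Lemma 3.3, which proves $\mathcal E(\pi)\le\mathcal E_{\rm flow}$. For a given solution $u$, take $x_m=u(0)$ and let $m\to\infty$ to obtain the reverse inequality. □

## 4. Examples with prescribed convergence

We now show that the order of $\beta_n$ does matter without quadratic growth.

By a *penalty sequence* we mean a nondecreasing sequence $\beta$ with $\beta_1\ge1$, bounded increments and $\sum\beta_n^{-2}<+\infty$. Its partial sums $\Lambda_n:=\sum_{i=1}^n1/\beta_i$ satisfy

$$\Lambda_n\le n,\qquad\Lambda_n\to+\infty,\qquad\Lambda_{Mn}\le M\Lambda_n\quad(M\in\mathbb N).\tag{4.1}$$

Fix an unbounded positive sequence $\omega$. Two penalty sequences $\beta,\beta'$ are *$\omega$-separated* if either $\Lambda_n'\ge\omega_n\Lambda_n$ for all large $n$, or $\Lambda_n\ge\omega_n\Lambda_n'$ for all large $n$.

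Let $\beta^1,\beta^2,\dots$ be penalty sequences, with repetitions allowed. Let $\mathcal H$ have an orthonormal basis $\{e_{r,k}\}_{r,k\ge1}$, and call the closed span of $\{e_{r,k}\}_{k\ge1}$ *track $r$*. The constraint set will be the compact set

$$C=\{x:|x_{r,k}|\le2^{-r-k}\text{ for all }r,k\},\qquad\sigma_C(v)=\sum_{r,k}2^{-r-k}|v_{r,k}|.$$

As in [4, 12], an orbit will escape through successive quarter turns. Here the turns are driven alternately by $g$ and $f$, and the other function acts as a brake. With the penalties $\beta^r$, each turn in track $r$ ends before its brake takes effect. With separated penalties, infinitely many brakes take effect first.

We describe one track and omit the index $r$.

**The turns.** For $k\ge1$, let $\theta_k(s)=2^{-k}\log(1+2^ks)$ on $[0,s_k]$, where $\theta_k(s_k)=\pi/2$. Then $\theta_k'=e^{-2^k\theta_k}$ and $s_k>1$. For $s\in[0,s_k]$ and $\chi\in[0,\pi/2]$, put

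$$\Gamma_k(s)=\cos\theta_k(s)\,e_k+\sin\theta_k(s)\,e_{k+1},\qquad\xi_k(\chi)=e^{-2^k\chi}(\sin\chi\,e_k-\cos\chi\,e_{k+1}).$$

Since $te^{-2^kt}\le2^{-k}$ for $t\ge0$, we have

$$-\Gamma_k'(s)=\xi_k(\theta_k(s)),\qquad\langle\xi_k(\chi),\Gamma_k(s)\rangle=e^{-2^k\chi}\sin(\chi-\theta_k(s))\le2^{-k}\theta_k'(s).\tag{4.2}$$

**The times.** Fix integers $M_k\ge2^{k+1}s_k$, and set $t_0=0$ and $T_0=1$. Choose $n_k$ and $T_k$ successively so that

$$\omega_{n_k}\ge M_k^2,\qquad\Lambda_{n_k}\ge M_kT_{k-1},\qquad T_k=M_kn_k.$$

Table 1 defines the data of stage $k$. The numbers $D_n$ and $B_n$ are the accumulated weights of the driver and the brake in the first $n$ steps, when $\Phi_i=f/\beta_i+g$.

Table 1: The data of stage $k$.

| $k$ | driver | brake | $D_n$ | $B_n$ | $t_k$ | $t_k'$ |
|---|---|---|---|---|---|---|
| odd | $g$ | $f$ | $n$ | $\Lambda_n$ | $T_k$ | $n_k$ |
| even | $f$ | $g$ | $\Lambda_n$ | $n$ | $n_k$ | $T_k$ |

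Put

$$\mu_k=\frac{s_k}{D_{t_k}-D_{t_{k-1}}},\qquad\kappa_k=\frac{2^{-k}}{B_{t_k}}.$$

Both $D_{t_k}$ and $B_{t_k}$ are at least $M_kT_{k-1}$, while $D_{t_{k-1}}\le T_{k-1}$. Hence

$$\mu_k\le\frac{2^{-k}M_k}{D_{t_k}},\qquad\max\{\mu_k,\kappa_k\}\le\frac{2^{-k}}{T_{k-1}}.\tag{4.3}$$

**The functions.** Let $Z_k$ be the closed unit ball of $\operatorname{span}\{e_1,\dots,e_k\}$, with $Z_0=\{0\}$. At stage $k$, assign the following *generators*:

- to the driver, the vectors in $\mu_k\xi_k([0,\pi/2])\cup\mu_kZ_{k-1}$;
- to the brake, the vectors in $\kappa_kZ_k$.

By (4.3), the generators of stages after $k$ in the same track have norm at most

$$\zeta_k:=2^{-k-1}/T_k.\tag{4.4}$$

Let $V_f$ and $V_g$ be the closed convex hulls of all generators assigned to $f$ and to $g$, over all stages and tracks. Define the two functions through their conjugates:

$$f^*(v)=\operatorname{dist}(v,V_f)+\tfrac12\|v\|^2,\qquad g^*(v)=\max\{\operatorname{dist}(v,V_g),\sigma_C(v)\}+\tfrac12\|v\|^2.\tag{4.5}$$

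**Lemma 4.1.** *The functions $f,g$ are convex and nonnegative, vanish at $0$, and have $1$-Lipschitz gradients. Moreover, for $h\in\{f,g\}$:*

(i) *$\arg\min f=\{0\}$ and $\arg\min g=C$, so $\mathcal S=\{0\}$;*

(ii) *for every $p\in\mathcal H$, $g^*(tp)-\sigma_C(tp)=\frac12t^2\|p\|^2$ for all sufficiently small $t>0$;*

(iii) *$h(x)\le\sigma_{V_h}(x)$ if $\|x\|\le1$, and $h^*(v)\le\sigma_C(v)+\frac12\|v\|^2$ if $v\in V_h$;*

(iv) *$\langle\nabla h(x),\Pi x\rangle\ge0$ for all $x$, whenever $\Pi$ is the orthogonal projection onto the closed span of a set of tracks.*

*Proof.* The right sides of (4.5) are continuous, nonnegative, $1$-strongly convex and zero at $0$. The first assertion follows by conjugate duality [5, Theorem 18.15].

Each $V_h$ contains a positive multiple of every $Z_k$ in every track, so it generates a dense cone. Thus

$$\operatorname{dist}(tp,V_h)/t=\operatorname{dist}(p,V_h/t)\to0\quad\text{as }t\downarrow0.$$

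Since $\sigma_C(p)>0$ for $p\ne0$, this proves (ii). It also shows that the directional derivatives of $f^*$ and $g^*$ at $0$ are $0$ and $\sigma_C$. As $\arg\min h=\partial h^*(0)$, we obtain (i).

For $\|x\|\le1$, we have $\langle x,v\rangle\le\sigma_{V_h}(x)+\operatorname{dist}(v,V_h)$ for all $v$. This gives the first part of (iii), and the second is immediate from (4.5).

Each generator lies in one track and $0\in V_h$, so $\Pi V_h\subset V_h$. It follows that $h^*(\Pi v)\le h^*(v)$, and by conjugation that $h(\Pi x)\le h(x)$. The same holds for $I-\Pi$. Therefore $\langle\nabla h(x),\Pi x\rangle\ge h(x)-h(x-\Pi x)\ge0$. □

By (ii), the parameters $\pi_\beta:=\{(0,1/\beta_n,\beta_n)\}$ are admissible for this problem, for every penalty sequence $\beta$.

**Lemma 4.2.** *For every $r$, $\mathcal E(\pi_{\beta^r})\ge1$.*

*Proof.* Work in track $r$, with $\Phi_n=f/\beta_n+g$. In stage $k$, put

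$$\tau_n=\mu_k(D_n-D_{t_{k-1}}),\qquad u_{n+1}=\Gamma_k(\tau_n)\qquad(t_{k-1}\le n\le t_k).$$

The definitions of $u_{t_k+1}$ in consecutive stages agree, and $\|u_n\|=1$. We show that $\{u_n\}$ has finite action. All sums below are over $t_{k-1}<n\le t_k$.

Let $h$ be the driver of stage $k$, and put $d_n=D_n-D_{n-1}\in(0,1]$. Integrating the first identity in (4.2) gives $u_n-u_{n+1}=d_nw_n$, where $w_n\in V_h$ and $\|w_n\|\le\mu_k$. Since $\Phi_n\ge d_nh$, Lemma 4.1(iii) yields

$$\Phi_n^*(u_n-u_{n+1})\le d_nh^*(w_n)\le\sigma_C(u_n-u_{n+1})+\tfrac12\mu_k\|u_n-u_{n+1}\|.$$

Only two coordinates change during the stage, each monotonically by $1$, and the arc has length $\pi/2$. Hence

$$\sum\Phi_n^*(u_n-u_{n+1})\le2\cdot2^{-k}.$$

Next, generators from earlier stages or other tracks have nonpositive inner product with $u_n$, and so do the vectors of $Z_{k-1}$. Using Lemma 4.1(iii), (4.2) and (4.4), we obtain

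$$\sum\Phi_n(u_n)\le2^{-k}\sum(\tau_n-\tau_{n-1})\theta_k'(\tau_{n-1})+\kappa_kB_{t_k}+2T_k\zeta_k.$$

The positive function $\theta_k'$ decreases from $1$ and has integral $\pi/2$, and the mesh is at most $1$. The Riemann sum is therefore at most $\pi/2+1$, which gives $\sum\Phi_n(u_n)\le5\cdot2^{-k}$.

Both bounds are summable in $k$. For each $\varepsilon>0$, Lemma 3.4 provides an orbit with $\|x_n\|\ge1-\varepsilon$ throughout. Its weak limit is $0$ by Lemma 3.3. □

**Lemma 4.3.** *If a penalty sequence $\beta'$ is $\omega$-separated from every $\beta^r$, then $\mathcal E(\pi_{\beta'})=0$.*

*Proof.* Let $x$ be an orbit of $\pi_{\beta'}$, let $\Phi_n'=f/\beta_n'+g$, and put $R=\max\{1,\sup_n\|x_n\|\}$. By Lemma 3.3, $x_n\rightharpoonup0$ and

$$J_m:=\sum_{n\ge m}\left[\Phi_n'(x_n)+(\Phi_n')^*(x_n-x_{n+1})\right]\to0.$$

All terms of this series are nonnegative. Since $C$ is compact, we also have $\sigma_C(x_n)\to0$.

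Fix a track $r$, with projection $\Pi_r$. Define $D_n'$ and $B_n'$ as in Table 1, with $\Lambda'$ in place of $\Lambda$. In the first case of separation, (4.1) gives

$$\Lambda'_{n_k}\ge M_k^2\Lambda_{n_k}\ge M_k\Lambda_{T_k}$$

for large $k$, and we use odd stages. In the second case, it gives $\Lambda_{n_k}\ge M_k\Lambda'_{T_k}$, and we use even stages. Either way, infinitely many $k$ satisfy $D_{t_k}\ge M_kD'_{t_k'}$ and $B'_{t_k'}\ge M_kB_{t_k}$. For these $k$, (4.3) and the definition of $\kappa_k$ imply

$$\mu_kD'_{t_k'}\le2^{-k},\qquad\kappa_kB'_{t_k'}\ge1.\tag{4.6}$$

Fix $m$, and take such a $k$ with $t_k'\ge m$ and $\kappa_km\le\frac12$. Write $\Pi_r=P_k+Q_k$, where $P_k$ projects onto the first $k$ coordinates of the track.

First we bound $Q_kx_n$. Let $w$ be a unit vector in the range of $Q_k$. It is orthogonal to all generators except those of the driver at stage $k$ and those of later stages in this track. Lemma 4.1(iii), (4.4) and (4.6) give

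$$\sum_{i\le t_k'}\Phi_i'(w)\le\mu_kD'_{t_k'}+2T_k\zeta_k\le2^{1-k}.$$

Summing the Fenchel–Young inequality shows that $\langle x_m-x_n,w\rangle\le J_m+2^{1-k}$ for $m\le n\le t_k'$. Consequently,

$$\|Q_kx_n\|\le\|Q_kx_m\|+J_m+2^{1-k}\qquad(m\le n\le t_k').\tag{4.7}$$

Next we bound $P_kx_n$ at one of these indices. Let $h$ be the brake of stage $k$. Then

$$\sum_{n=m}^{t_k'}(B_n'-B_{n-1}')h(x_n)\le J_m.$$

By (4.6) and $B'_{m-1}\le m$, the weights sum to at least $1/(2\kappa_k)$. So $h(x_n)\le2\kappa_kJ_m$ for some $n\in[m,t_k']$. The vector $v=\kappa_kP_kx_n/R$ belongs to $V_h$, and Lemma 4.1(iii) gives

$$h(x_n)\ge\langle v,x_n\rangle-\sigma_C(v)-\tfrac12\|v\|^2\ge\frac{\kappa_k}R\left(\tfrac12\|P_kx_n\|^2-\sigma_C(x_n)\right).$$

Thus $\|P_kx_n\|^2\le4RJ_m+2\sigma_C(x_n)$. Combine this with (4.7) and let $k\to\infty$ along the selected stages. Since $Q_kx_m\to0$,

$$\inf_{n\ge m}\|\Pi_rx_n\|^2\le J_m^2+4RJ_m+2\sup_{n\ge m}\sigma_C(x_n).$$

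Letting $m\to\infty$ gives $\liminf_n\|\Pi_rx_n\|=0$.

Finally, for every projection $\Pi$ as in Lemma 4.1(iv), expansion of the square gives

$$\|\Pi x_n\|^2\le\|\Pi x_m\|^2+\sum_{i\ge m}\|x_{i+1}-x_i\|^2\qquad(n\ge m).\tag{4.8}$$

The last sum tends to zero as $m\to\infty$. Taking $\Pi=\Pi_r$ shows that $\Pi_rx_n\to0$ for every $r$. If $\Pi$ projects onto the tracks after $r$, the right side of (4.8) therefore bounds $\limsup_n\|x_n\|^2$. Let $r\to\infty$ and then $m\to\infty$ to conclude that $x_n\to0$. □

**Theorem 4.4.** *Let $\beta^1,\beta^2,\dots$ be penalty sequences, and let $\omega$ be an unbounded positive sequence. There is a problem (1.1) on a separable Hilbert space, with $f\ge0$, $L_f=L_g=1$ and a unique solution, such that:*

(i) *condition* (IV) *holds whenever $\{\lambda_n\beta_n\}$ is bounded and $\sum\beta_n^{-2}<+\infty$;*

(ii) *if $\pi$ is admissible and $\beta_n\asymp\beta_n^r$ for some $r$, then some orbit of $\pi$ converges weakly but not strongly;*

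(iii) *if $\pi$ is admissible and $\beta_n\asymp\beta_n'$ for a penalty sequence $\beta'$ that is $\omega$-separated from every $\beta^r$, then every orbit of $\pi$ converges strongly.*

*Proof.* Take the functions (4.5). Part (i) follows from Lemma 4.1(ii). Parts (ii) and (iii) follow from Lemmas 4.2 and 4.3, together with Corollary 3.6. □

**Corollary 4.5.** *Let $Q\subset(\frac12,1]$ be nonempty and countable. There is a problem as in Theorem 4.4 such that, for every $q\in(\frac12,1]$ and every admissible $\pi$ with $\beta_n\asymp n^q$, all orbits of $\pi$ converge strongly if and only if $q\notin Q$.*

*Proof.* List the sequences $\{n^q\}$, $q\in Q$, as $\beta^1,\beta^2,\dots$, and take $\omega_n=\log(n+1)$. The sums $\Lambda_n$ have order $n^{1-q}$ for $q<1$ and order $\log(n+1)$ for $q=1$. Distinct exponents therefore give $\omega$-separated sequences. □

For instance, let $Q$ consist of the rational numbers in $(\frac12,1]$. For every $q\in(\frac12,1)$, the resulting problem and the parameters (2.2) satisfy all the hypotheses of [2]. By Remark 2.2, (**RGPA**) converges strongly from every $x_1$ exactly when $q$ is irrational.

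Call a penalty sequence *regular* if $\Lambda_n=O(n/\beta_n)$. This includes all penalty sequences of order $n^q\log^s(n+1)$ with $\frac12<q<1$ and $s\in\mathbb R$.

**Corollary 4.6.** *For regular penalty sequences $\beta$ and $\beta'$, the following are equivalent:*

(i) *$\beta_n\asymp\beta_n'$;*

(ii) *for every problem (1.1) and all admissible $\pi,\pi'$ with penalties $\beta,\beta'$, respectively, $\mathcal E(\pi')=0$ implies $\mathcal E(\pi)=0$.*

*Proof.* Corollary 3.6 shows that (i) implies (ii). Monotonicity and regularity give $\Lambda_n\asymp n/\beta_n$ and $\Lambda_n'\asymp n/\beta_n'$. If (i) fails, one of $\Lambda_n'/\Lambda_n$ and $\Lambda_n/\Lambda_n'$ is therefore unbounded. Take it as $\omega_n$, and apply Theorem 4.4 with $\beta^r=\beta$ for all $r$. Then $\pi_\beta$ and $\pi_{\beta'}$ violate (ii). □

## 5. Conclusions

Under Assumption B, the extrapolation in (**RGPA**) cannot reduce the worst limiting error of (**DGS**) on any problem. Neither extrapolation nor an admissible change of steps and penalties by bounded factors affects whether all orbits converge strongly. Changing the order of the penalties can affect it, but among regular penalty sequences no order is better than another: of two different orders, each gives strong convergence on some problem where the other does not.

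These results concern limiting behavior and do not compare iteration counts at a fixed tolerance. For penalty sequences that are not regular, the proofs show that $\beta_n\asymp\beta_n'$ is sufficient, and $\Lambda_n\asymp\Lambda_n'$ necessary, for statement (ii) of Corollary 4.6. We have not determined the exact condition in that case.
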